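# Learning Equilibrium in Resource Selection Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated resource selection game whose cost functions are bounded and nondecreasing but otherwise unknown. Actions are public, and each player sees only her own cost. Ashlagi, Monderer and Tennenholtz showed that for every $\epsilon>0$ this setting has a socially optimal learning $\epsilon$-equilibrium with polynomial convergence time. We give a short proof in which a deviator is punished by a single deterministic rule. The punishers do not randomize, exchange information, or agree on the costs. The proof covers any number of resources, and one strategy profile serves all values of $\epsilon$.

## 1. Introduction

In a *resource selection game* each of $n$ players picks one of $K$ resources, and pays an amount that depends on that resource and on how many players picked it. These games are a basic case of congestion games (Rosenthal 1973). When the costs are unknown and the game is repeated, the players can learn from what they pay. A *learning equilibrium* (Brafman & Tennenholtz 2004) is a profile of learning algorithms that no player wishes to abandon, whichever game is actually being played.

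Ashlagi, Monderer and Tennenholtz (2007) proved that resource selection games admit a socially optimal learning $\epsilon$-equilibrium. In their algorithm, LE-RS, the players explore together and then take turns in the roles of an optimal profile. The difficulty is to punish a player who deviates before the costs are known, since he can obstruct further learning. LE-RS handles this with two randomized exploration procedures, time limits, a failure state, a procedure that aligns the punishers' knowledge, and a case analysis for one cost that may stay hidden. The published argument is a sketch for $K\ge3$.

Tennenholtz and Zohar (2009) extended the existence result to symmetric congestion games and to weaker monitoring, which we do not treat. As we recall their method, the punishers play an equilibrium of a common optimistic model of the game, and keep that model common by signalling. At each step either the deviator is punished or something new is learned. This account is from memory and no proof below relies on it, but we claim no credit for the punish-or-learn idea.

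In this paper we show that the punishers need no common model. Each keeps a private table of the costs she has paid, with zeros elsewhere, and best responds only to the punishers of lower index. One chain of inequalities shows that once this process is at rest, nobody pays more than the deviator, even if all the tables differ. A count shows that it is at rest at all but $n^3K$ stages. These two steps replace the entire off-path analysis. They use no probability estimates, no signalling, and no facts about Nash equilibria of the stage game.

Several other ingredients are also known. Our on-path play is essentially that of LE-RS. Optimism about unknown values is the principle of R-max (Brafman & Tennenholtz 2002), and LE-RS applies it to its one hidden cost. Greedy insertion of players appears in LE-RS and in (Fotakis, Kontogiannis, & Spirakis 2005). Ranked optimistic learners who settle one after another appear in work on competing bandits (Sankararaman, Basu, & Sankararaman 2020).

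We call the resulting algorithm LE-OG, for "optimistic greedy", and prove for it all the guarantees claimed for LE-RS. The original theorem is worded in terms of LE-RS itself, so an appendix derives that wording as well. The main proof does not use the appendix.

## 2. Background: learning equilibrium in repeated games

Let $\mathcal M$ be a class of finite games with the same players $N=\{1,\dots,n\}$ and the same action sets. In a game $G\in\mathcal M$, player $i$ pays $c^i(\mathbf z)$ at the action profile $\mathbf z$. The *optimal social cost* is $S(G)=\min_{\mathbf z}\sum_i c^i(\mathbf z)$.

An unknown $G\in\mathcal M$ is played at stages $t=1,2,\dots$, and $\mathbf z(t)$ denotes the profile at stage $t$. Under *partial monitoring*, player $i$ then observes $\mathbf z(t)$ and $c^i(\mathbf z(t))$. A strategy maps her past observations to a possibly mixed action. For a strategy profile $\mathbf f$, let $C^i(G,\mathbf f,t)$ be her expected average cost over the first $t$ stages.

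**Definition 1** *A profile $\mathbf f$ is a socially optimal learning $\epsilon$-equilibrium in $\mathcal M$, with time bound $T$, if for all $t\ge T$, all $G\in\mathcal M$, all players $d$ and all strategies $g_d$,*

$$C^d(G,\mathbf f,t)\le C^d(G,(g_d,\mathbf f_{-d}),t)+\epsilon
\qquad\text{and}\qquad
\sum_{i\in N}C^i(G,\mathbf f,t)\le S(G)+\epsilon .$$

## 3. Resource Selection Games

In a resource selection game every player's action set is $R=\{1,\dots,K\}$. Resource $k$ has costs

$$0\le c_k(1)\le\dots\le c_k(n)\le C_{max}.$$

The *load* $\sigma_k(\mathbf z)$ is the number of players who choose $k$ in $\mathbf z$, and each of them pays $c_k(\sigma_k(\mathbf z))$. We write $\hat S=S(G)/n$, so that $0\le\hat S\le C_{max}$.

Fix a player $d$, the *adversary*, and call the others *punishers*. For a punisher $i$ and a resource $k$, put

$$\ell^i_k(\mathbf z)=1+\bigl|\{j<i:\ j\ne d,\ z_j=k\}\bigr| .$$

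This is the load $i$ would meet at $k$ if only she and the punishers before her were present. An *optimistic table* is an array $e$ with $e_k(l)\le c_k(l)$ for all $k\in R$ and $1\le l\le n$. It need not be monotone in $l$.

**Lemma 1** *Let $\mathbf z$ be an action profile. Suppose that each punisher $i$ has an optimistic table $e^i$ such that*

*(a) $z_i$ minimizes $e^i_k(\ell^i_k(\mathbf z))$ over $k\in R$, and*

*(b) her table is right about what she pays: $e^i_{z_i}(\sigma_{z_i}(\mathbf z))=c^i(\mathbf z)$.*

*Then no player pays more than $d$. In particular, $c^d(\mathbf z)\ge\hat S$.*

*Proof.* Let $r=z_d$. The players on $r$ pay the same as $d$. Let $k\ne r$ be an occupied resource, and let $i$ be the highest-indexed player on it. Then $\ell^i_k(\mathbf z)=\sigma_k(\mathbf z)$. Also $\ell^i_r(\mathbf z)\le\sigma_r(\mathbf z)$, because $d$ is on $r$. Using (b), (a), optimism and the monotonicity of $c_r$, in this order,

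$$c_k(\sigma_k(\mathbf z))=e^i_k(\ell^i_k(\mathbf z))\le e^i_r(\ell^i_r(\mathbf z))\le c_r(\ell^i_r(\mathbf z))\le c_r(\sigma_r(\mathbf z))=c^d(\mathbf z).$$

Hence $n\,c^d(\mathbf z)\ge\sum_j c^j(\mathbf z)\ge S(G)$. $\square$

## 4. A description of the LE-OG algorithm

**On-path.** A fixed schedule shows every cost to every player. The players then rotate through the roles of an optimal profile, so that each pays $\hat S$ on average. This play is deterministic, so everyone notices a departure from it at once.

**Off-path.** Each punisher tries to satisfy condition (a), supposing that the punishers before her will repeat their last actions. While no table changes, the first punisher stays put, then the second, and so on, until (a) holds for all of them. Whenever (b) fails, someone corrects an entry of her table, and there are few entries to correct. The adversary may keep some costs hidden forever, but Lemma 1 does not require them to be known.

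## 5. The LE-OG algorithm – full specification

If $K=1$, all players choose the only resource. Let $K\ge2$.

**Tables.** Player $i$ starts with the all-zero table $e^i$. After every stage, if she used resource $k$ and its load was $l$, she sets $e^i_k(l)$ to the cost she paid. Her table is therefore always optimistic, and each entry changes at most once.

**Exploring.** The first $n^2K$ stages correspond to the triples $(i,k,l)\in N\times R\times\{1,\dots,n\}$, in lexicographic order. At stage $(i,k,l)$, player $i$ and the $l-1$ lowest-indexed other players choose $k$. The rest choose the lowest-indexed resource other than $k$. After these stages every table is correct.

**Rotating.** All players compute the same optimal profile $\mathbf z^*$ by a fixed deterministic procedure.¹ At the $u$-th stage after exploration, player $i$ chooses $z^*_{i+u}$, with indices taken modulo $n$.

**Punishing.** Let $\tau$ be the first stage, if there is one, at which some player departs from the above. That player is the adversary $d$; if there are several, take the lowest-indexed. At every stage $t>\tau$, each punisher $i$ uses her current table to choose

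$$z_i(t)=\text{the lowest-indexed }k\in R\text{ that minimizes } e^i_k\bigl(\ell^i_k(\mathbf z(t-1))\bigr).\tag{1}$$

For definiteness, the algorithm tells $d$ to choose resource 1 after stage $\tau$.

¹ This amounts to minimizing $\sum_{k:\,l_k>0} l_kc_k(l_k)$ over loads that sum to $n$. Dynamic programming over the resources does so in $O(n^2K)$ arithmetic operations, so each stage of LE-OG takes polynomially many operations.

## 6. Analysis

**Theorem 1** *Let $\mathcal M$ be any class of resource selection games with $n$ players, $K$ resources and costs at most $C_{max}$, and let $\epsilon>0$. Under partial monitoring, the profile $\mathbf f$ in which everyone uses LE-OG is a socially optimal learning $\epsilon$-equilibrium with time bound*

$$T=\lceil 5n^3KC_{max}/\epsilon\rceil .$$

*Moreover, under $\mathbf f$ every stage after the first $n^2K$ has social cost exactly $S(G)$.*

*Proof.* For $K=1$ there is only one action profile and nothing to prove, so let $K\ge 2$. The last assertion holds because rotating preserves the loads of $\mathbf z^*$. Fix $G\in\mathcal M$ and put $A=2n^2KC_{max}$.

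**Claim 1:** *If nobody departs during the first $t\ge0$ stages, then each player's total cost over these stages is within $A$ of $t\hat S$.*

In a block of $n$ consecutive rotating stages, a player takes each role in $\mathbf z^*$ once and pays $n\hat S$ in total. After removing complete blocks, fewer than $n^2K+n\le2n^2K$ stages remain. At each of them her cost differs from $\hat S$ by at most $C_{max}$. This proves Claim 1.

**Claim 2:** *Suppose that $d$ first departs at stage $\tau$ and the others follow LE-OG. Whatever $d$ does, he pays at least $\hat S$ at all but at most $n^3K$ of the stages $t\ge\tau$.*

Mark stage $\tau$, and every later stage whose outcome changes some punisher's table. The $n-1$ tables have $nK$ entries each, so at most $1+(n-1)nK\le n^2K$ stages are marked. Discard every marked stage together with the $n-1$ stages after it. This discards at most $n^3K$ stages.

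Let $t\ge\tau$ be a stage that remains. The $n$ stages ending with $t$ are later than $\tau$ and unmarked, so the punishers' tables are constant throughout them. Number these stages $1,\dots,n$.

We show by induction on $p$ that the $p$-th punisher, in index order, takes the same action at stages $p,\dots,n$. By (1), her action depends only on her table and on the previous-stage actions of the first $p-1$ punishers. For $p=1$ there are no such actions. For $p>1$ they are constant over stages $p-1,\dots,n$, by the induction hypothesis. This completes the induction.

There are only $n-1$ punishers, so each takes the same action in $\mathbf z(t-1)$ and $\mathbf z(t)$. Rule (1) therefore gives condition (a) of Lemma 1 for $\mathbf z(t)$. Condition (b) holds because $t$ is unmarked. Hence $c^d(\mathbf z(t))\ge\hat S$, which proves Claim 2.

Now let a player $d$ use any strategy $g_d$, and consider any realization of the first $t$ stages. Apply Claim 1 to the stages before his first departure, or to all $t$ stages if he does not depart. Apply Claim 2 to the rest, noting that at an exceptional stage he pays at least $0\ge\hat S-C_{max}$. His total cost is thus at least

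$$t\hat S-A-n^3KC_{max}.$$

Under $\mathbf f$, every player's total cost is at most $t\hat S+A$, by Claim 1. Taking expectations and dividing by $t\ge T$, we obtain

$$C^d(G,\mathbf f,t)-C^d(G,(g_d,\mathbf f_{-d}),t)\le\frac{2A+n^3KC_{max}}{t}\le\frac{5n^3KC_{max}}{t}\le\epsilon$$

and

$$\sum_{i\in N}C^i(G,\mathbf f,t)\le S(G)+\frac{nA}{t}\le S(G)+\epsilon .\qquad\square$$

LE-OG uses neither $\epsilon$ nor $C_{max}$, so the same pure profile satisfies Theorem 1 for every $\epsilon$. The proof also shows that a deviator's total gain is at most $5n^3KC_{max}$, at every horizon and on every realization.

## Appendix: the LE-RS profile

We show here that Lemma 1 also gives the theorem for LE-RS, which is defined for $K\ge3$ in Section 4 of (Ashlagi, Monderer, & Tennenholtz 2007). On path, LE-RS explores for $n^2K$ stages and then rotates, so Claim 1 and the social cost bound carry over. After a departure by $d$ at stage $\tau$, it proceeds as follows, with a parameter $T_1$.

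1. The punishers perform at most $n^2K$ tasks in turn. To show $c_k(l)$ to punisher $i$, where $2\le l\le n-1$, she and $l-2$ other punishers choose $k$, one more joins them with probability $1/2$, and the rest stay away. Next, while $i$ lacks the load-1 costs of two resources, she picks one of the two by a fair coin and the other punishers avoid both. If any task is unsuccessful $T_1$ times in a row, the algorithm *fails* and later play is arbitrary.

2. Each punisher now lacks at most one cost at loads below $n$, and it is a load-1 cost. While two punishers lack different costs, two such punishers go to the corresponding resources and the others avoid both.

3. At most one such cost, $c_h(1)$, is now unknown to some punisher. Let $e$ be the true table with this entry, if it exists, replaced by 0. The punishers play $\mathbf y$, where in index order $y_i$ is the lowest-indexed minimizer of $e_k(\ell^i_k(\mathbf y))$. There is one exception. If $\mathbf y$ puts exactly one punisher on $h$, then once she knows $c_h(1)$ she *settles* forever on a best response $q$ to the other punishers, ignoring $d$.

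**Proposition 1** *Let $K\ge3$, and let $T_1$ be the least positive integer with $n^2K2^{-T_1}C_{max}\le\epsilon/2$. Then the LE-RS profile is a socially optimal learning $\epsilon$-equilibrium, with a time bound polynomial in $n$, $K$ and $C_{max}/\epsilon$.*

*Proof.* Given the past and the action of $d$, each attempt in step 1 succeeds for at least one outcome of the coin. So failure has probability at most $n^2K2^{-T_1}$. Suppose there is no failure. Step 2 lasts at most $n-1$ stages, since $d$ cannot block both punishers.

In step 3, as long as nobody has settled, Lemma 1 applies with $e^i=e$ unless a punisher is the only player on $h$. That event shows her $c_h(1)$, so it occurs at most once before she settles.

Suppose she has settled on $q$. Let $x_k$ count the other punishers on $k$, so that $x_h=0$. Put $v=c_q(x_q+1)=\min_k c_k(x_k+1)$. Then $d$ pays at least $v$. Consider an occupied resource $k\ne z_d$. If $k=q$, its cost is $v$. Otherwise $k\ne h$, and for the highest-indexed punisher $i$ on $k$, its cost satisfies

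$$c_k(x_k)=e_k(\ell^i_k(\mathbf y))\le c_r(\ell^i_r(\mathbf y))\quad\text{for every }r\in R .$$

If $q\ne h$, taking $r=q$ bounds this by $v$. If $q=h$, the punishers still play $\mathbf y$, and taking $r=z_d$ bounds it by the cost of $d$. So nobody pays more than $d$, and he pays at least $\hat S$.

Without failure, $d$ therefore pays less than $\hat S$ at no more than $B=n^2KT_1+n+1$ stages from $\tau$ on. Failure adds at most $n^2K2^{-T_1}C_{max}\le\epsilon/2$ to his expected average gain. As in Theorem 1, this gain is at most $(2A+BC_{max})/t+\epsilon/2$. Both conditions of Definition 1 hold once $t\ge\max\{4A+2BC_{max},\,nA\}/\epsilon$. $\square$
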